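\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\CL}{CLKID$^\omega$}
\newcommand{\nat}{\mathit{nat}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\Ru}{\mathsf{R}}

\begin{document}

\title{Hydra-Free Cyclic and Inductive Calculi\\ are Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Voicu and Li claimed that every cyclic proof in Brotherston and Simpson's calculus can be turned into a proof by explicit induction. Berardi and Tatsuta later gave a counterexample, while equivalence is known to hold under arithmetic. We study how much of the claim is true when nothing is added to the calculi. We describe the traces of a cyclic proof by a \emph{scheme}, a finite set of fan-in free size-change graphs closed under composition, and we identify a decidable obstruction in schemes, called a \emph{hydra}. For every set of inductive definitions, the cyclic proofs that follow hydra-free schemes prove exactly the sequents provable by induction from the same definitions. Among schemes this condition is optimal: every sound scheme with a hydra is followed by a cyclic proof, using only the inductive definition of the natural numbers, whose endsequent has no inductive proof from that definition.
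\end{abstract}

\section{Introduction}

A cyclic proof lets its author postpone the choice of induction hypotheses. One unfolds definitions, points back to sequents already met, and checks afterwards that something descends along every infinite path. It is natural to ask whether the missing hypotheses can always be supplied in the end. Brotherston and Simpson conjectured that they can, that is, that their cyclic calculus \CL{} proves no more than their inductive calculus LKID \cite[Conjecture~7.7]{BS}. The main theorem of Voicu and Li \cite{VL} asserts this conjecture.

The assertion is too strong. Berardi and Tatsuta \cite{BT19} found a sequent, the 2-Hydra, that has a cyclic proof and no inductive one. Equivalence can be restored by adding arithmetic \cite{Simpson,BT17}. These results do not say which cyclic arguments can be replaced by induction in the original language, or whether the 2-Hydra is one obstacle among many unrelated ones.

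In this paper we answer both questions at the level of size-change information. A \emph{scheme} lists traces and progress points that a cyclic proof is guaranteed to have, each traced formula having at most one parent. Every theorem of \CL{} has a proof that follows a sound scheme. We define what it means for a scheme to contain a \emph{hydra}, which is decidable, and prove the following.
\begin{itemize}
\item For every signature and every set of inductive definitions, a sequent is provable in LKID if and only if it has a cyclic proof that follows a hydra-free scheme (Theorem~\ref{equiv}). No arithmetic, ordering or auxiliary inductive predicate is used.
\item If a scheme has a hydra, then some cyclic pre-proof that follows it, with the natural numbers as its only inductive predicate, has an endsequent that LKID does not prove (Theorem~\ref{exact}).
\end{itemize}
Thus the theorem claimed in \cite{VL} holds for all pre-proofs following a given scheme exactly when that scheme is hydra-free. This is a classification of schemes. For an individual cyclic proof, the existence of an inductive proof of its endsequent is undecidable (Corollary~\ref{undec}).

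Section~II reviews earlier work. Section~III recalls the calculi and introduces schemes and hydras. Section~IV proves the equivalence, and Section~V shows that its hypothesis cannot be weakened. Section~VI lists some remaining questions.

\section{Related Work}

We work in the framework of Brotherston and Simpson \cite{BS}, and use two of their results. LKID is sound and complete for Henkin models, and each induction rule can be simulated by cycles. The easy direction of Theorem~\ref{equiv} is their simulation, together with the remark that it creates no hydra.

Voicu and Li \cite{VL} proposed to obtain the converse by conjoining the sequents at case-split nodes into induction hypotheses. They use a tagged presentation of cyclic proofs, which they state to be equivalent to that of \cite{BS}. As a statement about \CL{}, their theorem is refuted by \cite{BT19}, and we do not rely on their argument.

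The closest work to ours is that of Berardi and Tatsuta \cite{BT19}. They refute one statement in a Henkin model with universe $\mathbb N+\mathbb Z$, verifying induction by quantifier elimination. We take from them the word ``hydra'' and the idea of letting copies of one number descend at different speeds. Our countermodel has to serve every hydra, so it is built differently and verified by Gaifman's locality theorem \cite{Gaifman}. The separation of \cite{BT19} is the instance of Theorem~\ref{exact} given by Example~\ref{twohydra}.

The general translations in the literature assume more on the inductive side. Simpson \cite{Simpson} and Berardi and Tatsuta \cite{BT17} assume Peano arithmetic; the arithmetical case was refined by Das \cite{Das} and by Leigh and Wehr \cite{LW}. Sprenger and Dam \cite{SD} obtain nested inductions from cycles in a calculus with explicit ordinal approximations. Grotenhuis and Otten \cite{GO} translate abstract cyclic proofs into a logic with a transitive well-founded relation on each trace sort. Cohen and Rowe \cite{CR} ask what happens when further inductive predicates may be added. Here the definitions stay fixed. The role of duplication in the strength of cyclic proofs was studied, for system~T, by Kuperberg, Pinault and Pous \cite{KPP}.

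Size-change graphs and their analysis by idempotents are due to Lee, Jones and Ben-Amram \cite{LJB}. Fan-in free graphs were studied by Ben-Amram and Lee \cite{BL}. Berardi, de'Liguoro and Osorio-Valencia \cite{BdLO} show that they are exactly what arises when sequents are lists of formulas. Lemma~\ref{cover} adapts the profile construction for B\"uchi automata \cite{FKVW}. The use of idempotents to absorb bounded delay is familiar from semigroup theory \cite{Tilson}, and our tracking of surviving formulas resembles the token games of Hazard and Kuperberg \cite{HK}.

\section{Preliminaries}

\subsection{Inductive definitions and LKID}

We use the calculi of \cite{BS}, with equality, cut and substitution, and with sequents built from finite sets. A signature $\Sigma$ has ordinary and inductive predicate symbols. A finite set $\Phi$ of productions defines the latter; each production derives an inductive atomic formula from finitely many atomic formulas. The set $\Phi_\nat$ consists of
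\[
\frac{}{\nat\,0}\qquad\frac{\nat\,x}{\nat\,(sx)} .
\]
LKID adds to first-order logic a right rule for each production and an induction rule for each inductive predicate.

Throughout, \emph{definable} means first-order definable with parameters. A $\Sigma$-structure is a \emph{Henkin model} if its inductive predicates form the least tuple of definable relations closed under $\Phi$. A sequent is provable in LKID if and only if it is true in all Henkin models, under all assignments (\cite{BS}; see also \cite[Theorem~3.4]{BT19}).

A \emph{fact} of a Henkin model is an inductive predicate together with a tuple that satisfies it. A \emph{justification} of a fact is a production, with values for its variables, whose premises are true and whose conclusion is that fact. We shall use induction only in the following form.

\begin{lemma}\label{minimal}
In a Henkin model, let $X$ be a definable set of facts that omits some fact. Then some fact outside $X$ has a justification whose inductive premises all lie in $X$. Moreover, every fact has a justification.
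\end{lemma}
\begin{IEEEproof}
If the first claim failed, $X$ would be closed under $\Phi$. For the second, apply the first to the set of facts that have a justification.
\end{IEEEproof}

\subsection{The cyclic system \CL{}}

In \CL{}, induction gives way to the \emph{case-split} rule. Its conclusion is $\Gamma,P(\bar u)\vdash\Delta$, and we call $P(\bar u)$ its \emph{principal atom}. For each production with conclusion $P(\bar t)$, written in fresh variables, it has a premise obtained by adding $\bar u=\bar t$ and the premises of the production to $\Gamma\vdash\Delta$. The set $\Gamma$ may itself contain $P(\bar u)$.

Identifying buds with their companions, we view a \emph{pre-proof} as a finite rooted graph of sequents, each inferred by a rule from its successors. The \emph{atoms} of a node are the inductive atomic formulas of its antecedent. A \emph{trace pair} links an atom of a conclusion to an atom of a premise. It either links an atom to itself, up to the replacement made by a substitution or left equality rule, or links the principal atom of a case-split to an inductive premise of the production. Pairs of the second kind \emph{progress}. A pre-proof is a \emph{proof} if every infinite path has a tail that carries a trace, that is, a sequence of consecutive trace pairs, which progresses infinitely often.

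An \emph{ancestry} selects, along each edge and for each atom $\tau'$ of the premise, at most one trace pair $(\tau,\tau')$. We then call $\tau$ the \emph{parent} and $\tau'$ a \emph{child}, and speak of descendants along paths. An atom may have several children, but distinct atoms of a node have disjoint sets of descendants.

\subsection{Schemes and hydras}

Take finitely many \emph{vertices} $v$, each with a finite set $\Pos(v)$ of \emph{positions}. An \emph{arrow} $g:v\to v'$ is a partial function $\pi_g$ from $\Pos(v')$ to $\Pos(v)$, with some elements of its domain declared \emph{strict}. We write $x\to_g y$ if $\pi_g(y)=x$, and $x\Rightarrow_g y$ if in addition $y$ is strict. The composite $gh$ (first $g$, then $h$) has $\pi_{gh}=\pi_g\circ\pi_h$, and a position $y$ in its domain is strict if $y$ is strict in $h$ or $\pi_h(y)$ is strict in $g$.

A \emph{scheme} is a set of arrows closed under composition. An arrow $e$ is \emph{idempotent} if $ee=e$, and $x$ is a \emph{fixed position} of $e$ if $x\to_e x$. Every value of $\pi_e$ is then a fixed position. A scheme is \emph{sound} if every infinite composable sequence $g_0,g_1,\ldots$ has a \emph{thread} $x_k\to_{g_k}x_{k+1}\to_{g_{k+1}}\cdots$ that is strict infinitely often. By \cite{LJB}, this holds if and only if every idempotent has a strict fixed position.

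\begin{defi}[Following a scheme]
A pre-proof $\cD$ \emph{follows} a scheme $\cS$ if it can be given an ancestry and the following data.
\begin{itemize}
\item A set of \emph{marked} nodes meets every cycle. Each marked node is assigned a vertex, whose positions are identified with distinct atoms of the node.
\item Each nonempty path between marked nodes, with no marked node inside, is labelled by an arrow $g$ of $\cS$ between the corresponding vertices. If $x\to_g y$, then $y$ descends from $x$ along the path. If $x\Rightarrow_g y$, then it does so with progress.
\end{itemize}
\end{defi}

Longer paths between marked nodes are labelled by composition. A pre-proof may have more traces and more progress than its scheme demands. If the scheme is sound, the pre-proof is a proof. Every pre-proof with an ancestry follows its \emph{own scheme}, obtained by marking all nodes, taking nodes as vertices and atoms as positions, and recording descent along all paths.

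The next lemma is not needed for our theorems, but shows that allowing only one parent loses no provable sequent.

\begin{lemma}\label{cover}
Every theorem of \CL{} has a proof that follows a sound scheme.
\end{lemma}
\begin{IEEEproof}
Unfold a given proof by annotating its nodes with total preorders $\preceq$ on their atoms, trivial at the root. Give a trace pair $(\tau,\tau')$ the key $([\tau],0)$ if it progresses and $([\tau],1)$ otherwise, where $[\tau]$ is the class of $\tau$. Compare keys lexicographically. Each atom of a premise selects a pair of least key. Preorder the atoms of the premise by these keys, putting those with no pair strictly last. Only finitely many annotated nodes arise.

Let $(\tau_t)$ be an infinitely progressing trace. Every atom $\sigma\preceq\tau_{t+1}$ has a parent $\preceq\tau_t$. By K\"onig's lemma there is an infinite line of descent $(b_t)$ in which each $b_t$ is an ancestor of infinitely many $\tau_{t'}$. In particular $b_t\preceq\tau_t$. Suppose that this line does not progress from $t_1$ on. For $t\ge t_1$, if $\sigma\preceq b_t$ and $(\sigma,\sigma')$ is a trace pair, then $\sigma'\preceq b_{t+1}$, strictly so if the pair progresses. Some $\tau_t$ descends from $b_{t_1}$, whence $\tau_t\preceq b_t$. Just after the next progress of the trace we get $\tau_{t'}\prec b_{t'}$, a contradiction. So the own scheme of the unfolded proof is sound.
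\end{IEEEproof}

\begin{defi}[Station, move]
A \emph{station} of $\cS$ is a pair $i=(e,Y)$, where $e\in\cS$ is idempotent and $Y$ is a set of non-strict fixed positions of $e$. The members of $Y$ are \emph{frozen}, and the other fixed positions of $e$ are the \emph{heads} of $i$. A \emph{move} from $(e,Y)$ to $(e',Y')$ is an arrow $g\in\cS$ with $g=ege'$ such that, whenever $x\to_g y$ and $y\in Y'$, we have $x\in Y$ and $y$ is not strict in $g$.
\end{defi}

Note that $e$ is a move from $(e,Y)$ to itself, and that every value of $\pi_g$ is a head or a frozen position of the source of the move $g$.

\begin{defi}[Hydra]
A \emph{hydra} in $\cS$ is a nonempty set $\cH$ of stations, with a natural number $\mathrm{rank}(i,x)$ for each head $x$ of each $i\in\cH$, satisfying the following condition. For each such $(i,x)$ there is a move $g_{i,x}$ from $i$ to some $i'\in\cH$ such that every head $y$ of $i'$ with $x\to_{g_{i,x}}y$ has $\mathrm{rank}(i',y)<\mathrm{rank}(i,x)$.
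\end{defi}

Informally, a path may wait at a station for as long as it likes, and frozen positions make no progress. Whichever head we choose to follow, the path can cut it off in boundedly many moves. A hydra-free scheme is sound, since an idempotent with no strict fixed position yields a hydra with one station and no heads.

\begin{exam}\label{twohydra}
Take one vertex with positions $1,2$, and three arrows:
\[
\begin{array}{lll}
e: & 1\Rightarrow1, & 2\Rightarrow2;\\
g_1: & 1\Rightarrow1, & 1\Rightarrow2;\\
g_2: & 2\Rightarrow1, & 2\Rightarrow2.
\end{array}
\]
This scheme is sound, and the cyclic proof of the 2-Hydra \cite[Theorem~4.7]{BT19} follows it. The station $(e,\emptyset)$ alone forms a hydra, as $g_2$ cuts off head $1$ and $g_1$ cuts off head $2$.

Deleting any one arrow leaves a hydra-free scheme. In $\{e,g_1\}$, position $1$ is a head of every station and is always its own child; $\{e,g_2\}$ is symmetric. In $\{g_1,g_2\}$, every station has one head, and every move passes it on to the next.
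\end{exam}

Given a set $\cH$ of stations, define its \emph{mortal} heads inductively: a head $x$ of $i\in\cH$ is mortal if, for some move $g$ from $i$ into $\cH$, all heads $y$ of the target with $x\to_g y$ are mortal. The other heads are \emph{safe}. Thus every move within $\cH$ takes a safe head to at least one safe head. A nonempty $\cH$ can be ranked as a hydra exactly when it has no safe head; for ranks, take the stages of this induction.

\begin{prop}\label{decide}
Whether a scheme $\cS$ with at most $w$ positions per vertex has a hydra is decidable in time polynomial in $|\cS|\cdot2^w$.
\end{prop}
\begin{IEEEproof}
There are at most $|\cS|\cdot2^w$ stations. Start with all of them, and repeatedly delete those having a safe head with respect to the current set. No station of a hydra is ever deleted, and a nonempty final set is a hydra.
\end{IEEEproof}

A scheme on $k$ vertices has at most $k^2(2w+1)^w$ arrows, so the own scheme of a pre-proof can be tested in exponential time.

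\section{Equivalence of LKID and Hydra-Free \CL{}}

Fix a pre-proof $\cD$ that follows a scheme $\cS$, and a Henkin model $M$. If the endsequent is false in $M$, falsity propagates along infinite paths of $\cD$, and we are free to choose the justification at each case-split. We shall spend this freedom gradually. Each application of induction reserves some atoms and prevents lasting progress among them. In the absence of a hydra there will always be more atoms to reserve, which is absurd.

\begin{defi}[Descent system]
A \emph{descent system} consists of the following.
\begin{itemize}
\item A nonempty finite graph $U$ with a homomorphism into $\cD$, from which it inherits atoms, principal atoms, parents, marks and labels.
\item For each node $u$, a nonempty definable set of \emph{states}, and for each atom $\tau$ of $u$, a definable map $q\mapsto\tau[q]$ from these states to facts. We say that $\tau$ \emph{denotes} $\tau[q]$.
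\item For each edge $u\to u'$, a definable set of \emph{steps} from states $q$ at $u$ to states at $u'$. If $u$ has a principal atom $\tau$, a step includes a justification of $\tau[q]$, which it \emph{uses}. Along a step, a non-progressing child denotes the same fact as its parent, and a progressing child denotes an inductive premise of the justification used.
\item For each node $u$, a set $Z(u)$ of its atoms, called the \emph{zone}.
\end{itemize}
These must satisfy three conditions.
\begin{itemize}
\item[(D1)] Every state has a step. If $u$ has a principal atom $\tau\notin Z(u)$, then every state $q$ at $u$ has, for each justification of $\tau[q]$, a step using it.
\item[(D2)] Along each edge $u\to u'$, every member of $Z(u')$ has a parent in $Z(u)$.
\item[(D3)] There is a bound $b$ such that, along any path of $U$, a progressing child has no descendant in a zone $b$ or more edges later.
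\end{itemize}
\end{defi}

\begin{lemma}\label{start}
If the endsequent of $\cD$ is false in $M$ under some assignment, then a descent system exists.
\end{lemma}
\begin{IEEEproof}
The states at a node are the assignments, to the finitely many free variables of $\cD$, that falsify its sequent. Keep the nodes that have a state, and let $\tau[q]$ be the value of $\tau$ under $q$. Take all steps that satisfy the requirement on children, and let all zones be empty.

Only (D1) needs checking, and it is local soundness. At a case-split, a given justification determines a premise and values for its fresh variables. At a substitution, compose the assignment with the substitution. At any other rule, some premise is false after changing at most the value of an eigenvariable; for the right rules of inductive predicates this uses closure of $M$ under $\Phi$. In each case the trace pairs behave as required.
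\end{IEEEproof}

\begin{defi}[Cloud]
A \emph{cloud} for a descent system assigns to each node $u$ a nonempty set $C(u)$ of atoms, disjoint from $Z(u)$, such that:
\begin{itemize}
\item[(C1)] along each edge $u\to u'$, every member of $C(u')$ has a parent in $C(u)$;
\item[(C2)] for some $n\ge1$, along every path of length $n$ from a node $u$ to a node $u'$, all members of $C(u')$ descend from one member of $C(u)$.
\end{itemize}
\end{defi}

A cloud behaves like one immortal trace whose identity is revealed with bounded delay. The next lemma is the only one in this section that uses the absence of hydras. The \emph{weight} of a descent system is the least size of its zones.

\begin{lemma}\label{cloud}
If $\cS$ is hydra-free, then for every descent system there is one of at least the same weight that has a cloud.
\end{lemma}
\begin{IEEEproof}
Call a nonempty path of $U$ a \emph{loop} if it begins and ends at the same marked node and has an idempotent label. There is a $d$ such that every path of length $d$ contains a loop as a subpath. Indeed, a long path visits some marked node many times. Colour each pair of visits by the label of the path between them. Ramsey's theorem gives a monochromatic triangle, whose colour is idempotent. By (D1), every node has an outgoing edge, so loops of length at most $d$ exist. We call these \emph{short}.

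For a loop $\theta$ at $u$ with label $e$, let $Y$ be the set of fixed positions of $e$ that lie in $Z(u)$. By (D3), applied to powers of $\theta$, none of them is strict. So $\st(\theta)=(e,Y)$ is a station, and its heads lie outside $Z(u)$.

Suppose that $\theta\nu\theta'$ is a path, where $\theta,\theta'$ are loops and $\nu$ may be empty. Its label $g$ is a move from $\st(\theta)=(e,Y)$ to $\st(\theta')=(e',Y')$. Clearly $g=ege'$. If $x\to_g y\in Y'$, then $x$ is fixed by $e$ and lies in the zone by (D2), so $x\in Y$. Also $y$ is not strict in $g$, by (D3) applied to $\theta\nu$ followed by powers of $\theta'$.

Let $\cH$ be the set of stations of short loops. It is not a hydra, so it has a safe head. For short loops $\theta,\theta'$ we obtain:
\begin{itemize}
\item[($*$)] if $\theta\nu\theta'$ is a path and $x$ is a safe head of $\st(\theta)$, then some safe head $y$ of $\st(\theta')$ descends from $x$ along $\theta\nu$.
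\end{itemize}
To see this, write $g=he'$, with $h$ the label of $\theta\nu$. There is a safe head $y$ with $x\to_g y$, and $\pi_{e'}(y)=y$ gives $x\to_h y$.

We now equip $U$ with a finite memory. The nodes of the new graph are the triples $(\theta,\nu,x)$, where $\theta$ is a short loop, $\theta\nu$ is a path, $\nu$ contains no loop, and $x$ is a safe head of $\st(\theta)$. Such a triple lies over the last node $u$ of $\theta\nu$, from which it takes its states and its zone. Each edge $\eps$ leaving $u$ is lifted, with its steps, to exactly one edge.
\begin{itemize}
\item If $\nu\eps$ contains no loop, the lifted edge leads to $(\theta,\nu\eps,x)$.
\item Otherwise write $\nu\eps=\nu'\theta'$ with $\theta'$ a loop. It is short, since $|\nu|<d$. Choose $y$ by ($*$) for $\theta\nu'\theta'$, and let the lifted edge lead to $(\theta',\text{empty},y)$. We call this a \emph{renewal}.
\end{itemize}
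The result is a descent system whose weight is no smaller.

Let $C(\theta,\nu,x)$ be the set of descendants of $x$ along $\theta\nu$. It is disjoint from the zone by (D2). It is nonempty, because $\theta\nu$ can be prolonged by a path ending in a short loop, and ($*$) applies. Condition (C1) is immediate except at a renewal. There it holds because the descendants of $y$ along $\theta'$ descend from $x$ along $\theta\nu\eps$.

Finally, a path of length $2d$ has at least two renewals. The loop stored at the last one consists of edges traversed after the previous one, so it lies within the path. Hence all members of the last cloud descend from one atom occurring on the path. With (C1), this gives (C2) for $n=2d$.
\end{IEEEproof}

We cannot simply apply induction to the facts that occur in the cloud, because the justifications we choose may influence which member survives. The next proof applies it instead to the facts whose descendants we can drive out of the cloud.

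\begin{lemma}\label{freeze}
If a descent system has a cloud, then there is a descent system of greater weight.
\end{lemma}
\begin{IEEEproof}
Let $n$ be as in (C2). For $B\subseteq C(u)$ and an edge $\eps:u\to u'$, let $B^\eps$ be the set of members of $C(u')$ whose parent is in $B$. We define sets $K_m$ of pairs $(q,B)$, where $q$ is a state at a node $u$ and $B\subseteq C(u)$. Put $(q,B)\in K_0$ if $B$ is empty. A step from $q$ to $q'$ along $\eps$ is \emph{$m$-good for $B$} if $(q',B^\eps)\in K_m$. Put $(q,B)\in K_{m+1}$ in the following two cases.
\begin{itemize}
\item $B$ contains no principal atom, and every step from $q$ is $m$-good for $B$.
\item $B$ contains the principal atom $\tau$, and $\tau[q]$ has a justification, called a \emph{witness}, such that every step from $q$ using it is $m$-good for $B$.
\end{itemize}
Each $K_m$ is definable and contains all pairs $(q,\emptyset)$. Two further properties follow by induction on $m$.

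(a) If $B,B'$ are disjoint and $(q,B),(q,B')\in K_m$, then $(q,B\cup B')\in K_m$. For the inductive step, at most one of the two sets contains the principal atom. Use its witness, and note that $B^\eps$ and $B'^{\,\eps}$ are disjoint.

(b) $(q,C(u))\notin K_m$. For $m=0$, the cloud is nonempty. For the inductive step, $C(u)^\eps=C(u')$ by (C1). Since the cloud avoids the zone, (D1) provides a step from $q$ that uses the alleged witness, if there is one, and some step otherwise.

\emph{The induction.} Let $X$ be the set of facts $\beta$ such that $(q,\{\tau\})\in K_n$ for all nodes $u$, states $q$ at $u$ and atoms $\tau\in C(u)$ with $\tau[q]=\beta$. It is definable, and by (a) and (b) it omits some fact. By Lemma~\ref{minimal}, there is a fact $\alpha\notin X$ with a justification $j_\alpha$ whose inductive premises all lie in $X$.

\emph{Timers.} A \emph{timer} at $u$ is a partial map $\lambda$ from $C(u)$ to $\{0,\ldots,n,\infty\}$. It \emph{fits} a state $q$ if $\tau[q]=\alpha$ whenever $\lambda(\tau)=\infty$, and
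\[
(q,\lambda^{-1}(m))\in K_m\qquad(0\le m\le n).
\]
In particular, a fitting timer omits the value $0$. Given such a timer and an edge $\eps$, define $\lambda^\eps$ on $(\dom\lambda)^\eps$. A child of an atom of finite value $m$ gets $m-1$. A child of an atom of value $\infty$ gets $n$ if it progresses, and $\infty$ otherwise. A step from $q$ to $q'$ along $\eps$ is \emph{faithful} if $\lambda^\eps$ fits $q'$. We claim, for $\lambda$ fitting $q$:
\begin{itemize}
\item[(c)] If $\dom\lambda$ contains no principal atom, every step from $q$ is faithful. Otherwise there is a justification of the principal fact such that every step using it is faithful.
\end{itemize}
If the principal atom has finite value $m$, take a witness for $(q,\lambda^{-1}(m))\in K_m$. If it has value $\infty$, take $j_\alpha$. Consider any step that uses this justification, or any step at all in the first case of (c). For $1\le m\le n$, the atoms of new value $m-1$ form the set $(\lambda^{-1}(m))^\eps$, and the step is $(m-1)$-good for $\lambda^{-1}(m)$. The atoms of new value $\infty$ denote $\alpha$. Those of new value $n$ denote inductive premises of $j_\alpha$, hence members of $X$, and (a) gives the required membership in $K_n$. This proves (c).

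\emph{A total timer.} As $\alpha\notin X$, there are $q$ and $\tau$ with $\tau[q]=\alpha$ and $(q,\{\tau\})\notin K_n$. The timer $\{\tau\mapsto\infty\}$ fits $q$. In general, suppose that $\lambda$ fits $q$ and $(q,\dom\lambda)\notin K_{m+1}$. Then the justification from (c), if one is needed, is not a witness. So some faithful step leads to a state $q'$ with $(q',\dom\lambda^\eps)\notin K_m$. After $n$ such steps we reach a state with a fitting timer of nonempty domain. This domain is the set of descendants of $\tau$ in the current cloud, and by (C2) it is the whole cloud.

\emph{The new system.} Its nodes are the pairs $(u,\lambda)$ where $\lambda$ has domain $C(u)$ and fits some state at $u$. We have just seen that one exists. The states at $(u,\lambda)$ are those that $\lambda$ fits, and they form a definable set. Each edge $\eps:u\to u'$ gives an edge from $(u,\lambda)$ to $(u',\lambda^\eps)$ if the latter is a node, and we keep the faithful steps. The zone of $(u,\lambda)$ is $Z(u)\cup C(u)$.

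Condition (D1) follows from (c) and the old (D1), and (D2) follows from (C1) and the old (D2). For (D3), a line of descent that ends in the new zone lies wholly in the old zones or wholly in the cloud. In the first case the old bound applies. In the second, its timer value just after a progress is at most $n$, drops by one along each edge, and is never $0$. So the bound $n$ applies. Finally, every zone has grown, since clouds are nonempty and disjoint from the old zones.
\end{IEEEproof}

\begin{theo}\label{equiv}
Let $\Phi$ be any inductive definition set over any signature $\Sigma$. A sequent is provable in LKID over $(\Sigma,\Phi)$ if and only if it has a \CL{} proof over $(\Sigma,\Phi)$ that follows a hydra-free scheme.
\end{theo}
\begin{IEEEproof}
Let $\cD$ follow a hydra-free scheme, and suppose that LKID does not prove its endsequent. By completeness, the endsequent fails in a Henkin model. Lemma~\ref{start} gives a descent system, and Lemmas~\ref{cloud} and~\ref{freeze} give descent systems of arbitrarily large weight. But no weight exceeds the largest number of atoms of a node of $\cD$.

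For the converse we inspect the simulation of \cite{BS}. Consider an induction with hypotheses $F_k(\bar z_k)$ for mutually dependent predicates $P_k$, where the $\bar z_k$ are taken fresh. Let $\mu$ be the conjunction of the implications expressed by its minor premises, without their side formulas, each universally quantified over the variables of its production. The inference is derivable, using cut and substitution, from the sequents
\[
\mu,\ P_k(\bar z_k)\vdash F_k(\bar z_k).
\]
Prove each of these by a case-split on $P_k(\bar z_k)$. For each resulting atom $P_l(\bar t)$ of the same mutual family, cut in $F_l(\bar t)$, and obtain it from the $l$-th sequent by substitution and weakening. What remains follows from $\mu$.

Do this separately for each induction, and mark the displayed sequents, each with the single position $P_k(\bar z_k)$. In the resulting scheme every vertex has one position and every arrow is strict on it. So every station has one head, which every move passes on, and no head is mortal.
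\end{IEEEproof}

Here is a sufficient condition that is easy to recognize. An arrow $g:v\to v'$ of $\cS$ \emph{lies on a cycle} if $\cS$ has an arrow $v'\to v$. It \emph{splits} if $\pi_g$ sends two distinct fixed positions of one idempotent at $v'$ to the same position.

\begin{coro}\label{nosplit}
A sound scheme in which no arrow lying on a cycle splits is hydra-free. In particular, suppose that a proof has an ancestry whose own scheme is sound, and in which no atom has two children along an edge of a cycle. Then its endsequent is provable in LKID.
\end{coro}
\begin{IEEEproof}
Suppose that there is a hydra. By soundness each of its stations has a head. Passing to a terminal strongly connected component under the moves $g_{i,x}$, we may assume that these moves all lie on cycles. Under each of them a head has at most one fixed position of the target as a child, and that child is a head.

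So each head starts a single line of heads, and we can end this line by repeatedly playing the move of its current member. Build an infinite sequence of moves by always treating an oldest surviving line in this way. Then every line of heads ends. An infinite thread passes only through fixed positions, and so only through frozen ones. It is therefore never strict, contrary to soundness. The second claim follows by Theorem~\ref{equiv}.
\end{IEEEproof}

The corollary allows overlapping cycles, permuted arguments and traces that are restarted. Theorem~\ref{equiv} goes further: the scheme $\{e,g_1\}$ of Example~\ref{twohydra} is hydra-free although $g_1$ splits.

\section{Optimality of the Hydra Condition}

Fix a hydra $\cH$ in a scheme $\cS$, and take the positions of each vertex to be natural numbers. Write $e_i$ for the idempotent of a station $i$, and $\Pos(i)$ for the positions of its vertex. Let $G$ be the finite set of the moves $g_{i,x}$ and $e_i$, for $i\in\cH$, each with its source and target station.

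We shall let a head $x$ descend at speed $2^x$. For $y\in\Pos(i)$ put
\[
k_i(y)=\begin{cases}
2^x & \text{if } x\to_{e_i}y\text{ with $x$ a head},\\
1 & \text{if } x\Rightarrow_{e_i}y\text{ with $x$ frozen},\\
0 & \text{otherwise.}
\end{cases}
\]
Let $g$ be a move into $i$, and let $y\in\Pos(i)$. Since $g=ge_i$, we have $\pi_g(y)=\pi_g(\pi_{e_i}(y))$. The definition of a move therefore gives:
\begin{itemize}
\item[($\dagger$)] if $\pi_{e_i}(y)$ is frozen or undefined, then so is $\pi_g(y)$; and if $y$ is strict in $g$, then $k_i(y)>0$.
\end{itemize}

The signature has $0$, $s$, $\nat$, a constant $a$, unary functions $f$ and $h_x$ for each position $x$, and an ordinary unary predicate $R_i$ for each $i\in\cH$. Let $\sigma_{g,y}(z)$ be the term $h_x(z)$ if $x\to_g y$, and $a$ if $\pi_g(y)$ is undefined. Let $\Gamma$ consist of sentences saying that $s$ is injective and never takes the value $0$, together with, for each $i\in\cH$, the universal closure of
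\begin{multline}\label{axiom}
R_i(z)\rightarrow\bigvee_{(g:i\to i')\in G}\Bigl(R_{i'}(fz)\ \wedge\\
\bigwedge_{y\in\Pos(i')}\sigma_{g,y}(z)=s^{k_{i'}(y)}(h_y(fz))\Bigr).
\end{multline}
Let $\Theta_i$ be the sequent with empty succedent
\[
\Gamma,\ R_i(z),\ \nat\,a,\ \{\nat\,(h_xz):x\in\Pos(i)\}\ \vdash\ .
\]

\begin{lemma}\label{preproof}
Each $\Theta_i$ has a pre-proof over $\Phi_\nat$ that follows $\cS$.
\end{lemma}
\begin{IEEEproof}
Suppose that an antecedent contains $\Gamma$, $\nat\,t$ and $t=s^k(t')$. Working upwards and keeping these formulas, we can add $\nat\,t'$ as a descendant of $\nat\,t$, with progress if $k>0$. For $k=0$ use the left equality rule. For $k>0$ make a case-split on $\nat\,t$, keeping it as a side formula. The case $t=0$ has a finite proof from $\Gamma$. The other case provides $t=sw$ and $\nat\,w$; cut in $w=s^{k-1}(t')$ by injectivity, and continue from $\nat\,w$.

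Starting from $\Theta_i$, instantiate (\ref{axiom}) and split its disjunction. In the branch for $g:i\to i'$, use the above to add $\nat\,(h_y(fz))$ as a descendant of $\nat\,\sigma_{g,y}(z)$, for each $y\in\Pos(i')$. Weakening and the substitution of $fz$ for $z$ now lead to $\Theta_{i'}$.

Mark the sequents $\Theta_i$, identify $x$ with $\nat\,(h_xz)$, and label each branch by its move. By ($\dagger$), every strict position is reached with progress.
\end{IEEEproof}

Fix $i_0\in\cH$. We build a model in which $\Theta_{i_0}$ fails. It consists of the standard numbers, of \emph{chains} of nonstandard numbers, and of \emph{runs}, whose heads travel down the chains. For each chain we shall provide another that looks the same far above its origin as the first does far below, and on which all heads lose rank as they cross the origin.

Define disjoint sets $\Ch$ of chains and $\Ru$ of runs, as formal expressions, by simultaneous induction. There are a chain $*$ and a run $\ell_0$. If $c,d\in\Ch$, $\ell\in\Ru$ and $m\in\mathbb Z$, then $(c,d,m)\in\Ch$ and $(c,\ell,m)\in\Ru$.

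Each run $\ell$ receives a move $g_\ell\in G$, from its \emph{upper station} to its \emph{lower station}. It also receives a chain $\ell^\up(x)$ for each head $x$ of the upper station, and a chain $\ell^\dn(y)$ for each head $y$ of the lower one. The latter is always given by
\[
\ell^\dn(y)=\begin{cases}
\ell^\up(x)&\text{if } x\to_{g_\ell}y\text{ with $x$ a head},\\
*&\text{otherwise.}
\end{cases}
\]
For $\ell_0$, take the move $e_{i_0}$ at $i_0$, and $\ell_0^\up(x)=*$. For $\ell'=(c,\ell,m)$, the upper station is the lower station $i$ of $\ell$, and
\[
\ell'^{\,\up}(x)=(c,\ \ell^\dn(x),\ m+x).
\]
At most one head $x$ has $\ell'^{\,\up}(x)=(c,c,0)$, since this forces $x=-m$. If there is one, put $g_{\ell'}=g_{i,x}$. Otherwise put $g_{\ell'}=e_i$.

The structure $M$ has the disjoint union
\[
\mathbb N\ \cup\ (\Ch\times\mathbb Z)\ \cup\ (\Ru\times\mathbb Z)
\]
as its universe. The predicate $\nat$ holds on the first two parts, where $s$ adds one to the number or to the second coordinate. The constant $0$ is standard, $a=(*,0)$, and $f(\ell,t)=(\ell,t-1)$ for runs $\ell$.

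The station of $z=(\ell,t)$ is the upper station of $\ell$ if $t\ge0$, and the lower one if $t<0$. The predicate $R_i$ holds of those $z$ whose station is $i$. For such $z$ and a head $x$ of $i$, put
\[
h_x(z)=\begin{cases}
(\ell^\up(x),\,2^xt)&\text{if }t\ge0,\\
(\ell^\dn(x),\,2^xt)&\text{if }t<0.
\end{cases}
\]
For any other $y\in\Pos(i)$, put $h_y(z)=h_x(z)$ if $\pi_{e_i}(y)$ is a head $x$, and $h_y(z)=(*,-k_i(y))$ otherwise. Thus frozen positions have the value $a$. Wherever a function has not been specified, it acts as the identity.

\begin{lemma}\label{false}
The sequent $\Theta_{i_0}$ is false in $M$ at $z=(\ell_0,0)$.
\end{lemma}
\begin{IEEEproof}
Only (\ref{axiom}) needs checking. Let $z=(\ell,t)$ have station $i$. Choose the disjunct $g=g_\ell$ if $t=0$, and $g=e_i$ otherwise. Its target $i'$ is the station of $fz$. Let $y\in\Pos(i')$.

If $\pi_{e_{i'}}(y)$ is frozen or undefined, both sides of the equation for $y$ equal $a$, by ($\dagger$). If it is a head $y_0$, both sides are the same as for $y_0$, so we may assume that $y$ is a head. For $t\ne0$ the equation then says $2^yt=2^y+2^y(t-1)$, on a single chain. For $t=0$ both sides equal $(\ell^\dn(y),0)$, by the definition of $\ell^\dn$.
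\end{IEEEproof}

To verify induction we use the following consequence of Gaifman's theorem \cite{Gaifman}. The \emph{$r$-neighbourhood} of a tuple in a relational structure is the substructure of elements at distance at most $r$ from it, with the tuple distinguished; two elements are adjacent if they occur together in a relation. For every first-order formula in a finite relational signature there is an $r$ such that, in any one structure, tuples with isomorphic $r$-neighbourhoods agree on the formula.

Let $M_0$ be the relational structure, on the universe of $M$, with the predicates $R_i$, the graph of $s$ on $\nat$, the graph of $f$ on $\Ru\times\mathbb Z$, and the relations
\[
H_x=\{(z,h_x(z)) : x\text{ is a head of the station of }z\}.
\]
Every symbol of $M$ is definable in $M_0$ from the parameters $0$ and $a$. For a chain $c$, write $c'=(c,c,0)$.

\begin{lemma}\label{local}
Let $c$ be a chain and $r\in\mathbb N$. For all large $n$, the points $(c,-2^n)$ and $(c',2^n)$ have isomorphic $r$-neighbourhoods in $M_0$. Any given finite set is disjoint from both once $n$ is large enough.
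\end{lemma}
\begin{IEEEproof}
We compare both with a structure $W$ on the triples $\langle d,m,\delta\rangle$, where $d\in\Ch\cup\Ru$ and $m,\delta\in\mathbb Z$. In $W$, the graph of $s$ raises $\delta$ by one when $d$ is a chain, and the graph of $f$ lowers it by one when $d$ is a run. If the run $\ell$ has lower station $i$, then $R_i$ holds of $\langle\ell,m,\delta\rangle$, and for each head $x$ of $i$ the relation $H_x$ links this triple to
$\langle\ell^\dn(x),m+x,2^x\delta\rangle$. Put
\begin{align*}
\varphi_n\langle d,m,\delta\rangle&=(d,\ -2^{n+m}+\delta),\\
\psi_n\langle d,m,\delta\rangle&=((c,d,m),\ 2^{n+m}+\delta).
\end{align*}
On the $(r+1)$-neighbourhood of $\langle c,0,0\rangle$, both $m$ and $\delta$ are bounded. So for large $n$ the two maps are defined and injective there. The second coordinates of their values tend uniformly to $-\infty$ and $+\infty$ respectively, which will give the last claim.

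It suffices to show that, at each point of the $r$-neighbourhood, both maps preserve the $R_i$ and carry the incident edges exactly onto the edges incident to the image. For the $R_i$, for $s$ and $f$, and for outgoing $H_x$-edges, this is immediate from the definitions.

The incoming $H_x$-edges at $\langle d,m,\delta\rangle$ come from the triples $\langle\ell,m-x,\delta/2^x\rangle$ with $\ell^\dn(x)=d$, provided that $2^x$ divides $\delta$. For large $n$, $2^x$ divides $2^{n+m}$. So the incoming $H_x$-edges at $(d,-2^{n+m}+\delta)$ exist under the same proviso, and come from the points
\[
(\ell,\ -2^{n+m-x}+\delta/2^x),\qquad \ell^\dn(x)=d.
\]
The runs $\ell'$ with $\ell'^{\,\up}(x)=(c,d,m)$ are exactly the $(c,\ell,m-x)$ with $\ell^\dn(x)=d$. So the incoming $H_x$-edges at $((c,d,m),2^{n+m}+\delta)$ come, under the same proviso, from the points
\[
((c,\ell,m-x),\ 2^{n+m-x}+\delta/2^x),\qquad \ell^\dn(x)=d.
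\]
These are the required images.
\end{IEEEproof}

\begin{lemma}\label{henkin}
$M$ is a Henkin model of $\Phi_\nat$.
\end{lemma}
\begin{IEEEproof}
The predicate $\nat$ contains $0$ and is closed under $s$. Let $X$ be any definable set with these properties. Then $\mathbb N\subseteq X$, and we must show that $X$ contains every chain. For a chain $c$, it is enough that $(c,-2^n)\in X$ for all large $n$.

Define $X$ in $M_0$, and let $r$ be the locality radius of the defining formula. Two points then agree on membership in $X$ if they have isomorphic $r$-neighbourhoods and both lie at distance greater than $2r+1$ from all parameters.

The \emph{height} of $c$ is the largest value of $1+\mathrm{rank}(i,x)$, where $i$ is the lower station of a run $\ell$ and $\ell^\dn(x)=c$. It is $0$ if there are no such $\ell$ and $x$. We argue by induction on height.

If $c$ has height $0$, no $H_x$-edge meets its negative half. For large $n$, the neighbourhood of $(c,-2^n)$ is then a bare $s$-path far from the parameters. So is that of the standard number $2^n$, which belongs to $X$.

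Suppose that $c$ has positive height. We claim that $c'$ has smaller height. Let $\ell'^{\,\dn}(y)=c'$. Since $c'\ne*$, there is a head $x$ with $x\to_{g_{\ell'}}y$ and $\ell'^{\,\up}(x)=(c,c,0)$. Hence $\ell'=(c,\ell,-x)$ for a run $\ell$ with $\ell^\dn(x)=c$, and $g_{\ell'}=g_{i,x}$, where $i$ is the lower station of $\ell$. By the definition of a hydra, $y$ has smaller rank than $x$. This proves the claim.

By induction, $X$ contains the whole chain $c'$, and so every $(c',2^n)$. Lemma~\ref{local}, with radius $2r+1$, now shows that $(c,-2^n)\in X$ for all large $n$.
\end{IEEEproof}

\begin{theo}\label{exact}
For a scheme $\cS$, the following are equivalent.
\begin{enumerate}
\item $\cS$ is hydra-free.
\item Over every $(\Sigma,\Phi)$, the endsequent of every pre-proof that follows $\cS$ is provable in LKID over $(\Sigma,\Phi)$.
\item The same holds for $\Phi=\Phi_\nat$, over all signatures whose only inductive predicate is $\nat$.
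\end{enumerate}
These conditions are decidable. If $\cS$ is sound, the pre-proofs in question are \CL{} proofs.
\end{theo}
\begin{IEEEproof}
A hydra-free scheme is sound, so Theorem~\ref{equiv} shows that 1) implies 2), of which 3) is a special case. If $\cS$ has a hydra, Lemma~\ref{preproof} gives a pre-proof of $\Theta_{i_0}$ that follows $\cS$. By Lemmas~\ref{false} and~\ref{henkin} and Henkin soundness, LKID does not prove $\Theta_{i_0}$. Decidability is Proposition~\ref{decide}.
\end{IEEEproof}

A proof that follows a scheme with a hydra may of course have an endsequent that LKID proves in some other way. No decidable test can recognize all such cases.

\begin{coro}\label{undec}
It is undecidable whether the endsequent of a given \CL{} proof over $\Phi_\nat$ is provable in LKID over $\Phi_\nat$.
\end{coro}
\begin{IEEEproof}
Take $\Theta_{i_0}$ for the hydra of Example~\ref{twohydra}. Given a relational sentence $\chi$ in new ordinary symbols, and a further new unary predicate $V$, add $\exists x\,V(x)$ to the antecedent and the relativization of $\chi$ to $V$ to the succedent. The new sequent has a cyclic proof, by weakening. If $\chi$ is valid, it is provable in LKID.

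Otherwise add a countermodel of $\chi$ to $M$ as a disjoint part, on which $V$ holds, $\nat$ and the $R_i$ fail, and all functions are the identity. The new sequent is false in the enlarged structure. The neighbourhoods used in Lemma~\ref{henkin} are unchanged, so this structure is still a Henkin model. Thus the sequent is provable in LKID exactly when $\chi$ is valid, and first-order validity is undecidable.
\end{IEEEproof}

\section{Further Work}

A scheme gives lower bounds on progress, as size-change graphs usually do, and the pre-proof of Lemma~\ref{preproof} may progress where the scheme does not require it. One could ask for a finer classification in which a non-strict position is guaranteed not to progress. We have not carried this out. Nor have we classified size-change graphs with fan-in directly; Lemma~\ref{cover} only replaces them by fan-in free ones.

Our proof of Theorem~\ref{equiv} passes through completeness. It yields a translation by proof search, but we have given no bound on the size of the resulting inductive proof. It would be useful to have such a bound, and to know the exact complexity of detecting a hydra in the own scheme of a proof.

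\begin{thebibliography}{99}

\bibitem{BL} A.~M. Ben-Amram and C.~S. Lee. Ranking functions for size-change termination II. arXiv:0903.4382, 2009.

\bibitem{BdLO} S.~Berardi, U.~de'Liguoro, and D.~Osorio-Valencia. Global trace condition for injective transition graphs. arXiv:2611.04788, 2026.

\bibitem{BT17} S.~Berardi and M.~Tatsuta. Equivalence of inductive definitions and cyclic proofs under arithmetic. In \emph{LICS}, 2017.

\bibitem{BT19} S.~Berardi and M.~Tatsuta. Explicit induction is not equivalent to cyclic proofs for classical logic with inductive definitions. \emph{Logical Methods in Computer Science}, 15(3):10:1--10:25, 2019.

\bibitem{BS} J.~Brotherston and A.~Simpson. Sequent calculi for induction and infinite descent. \emph{Journal of Logic and Computation}, 21(6):1177--1216, 2011.

\bibitem{CR} L.~Cohen and R.~N.~S. Rowe. Infinitary and cyclic proof systems for transitive closure logic. arXiv:1802.00756, 2018.

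\bibitem{Das} A.~Das. On the logical complexity of cyclic arithmetic. \emph{Logical Methods in Computer Science}, 16(1), 2020.

\bibitem{FKVW} S.~Fogarty, O.~Kupferman, M.~Y. Vardi, and T.~Wilke. Unifying B\"uchi complementation constructions. \emph{Logical Methods in Computer Science}, 9(1), 2013.

\bibitem{Gaifman} H.~Gaifman. On local and non-local properties. In \emph{Proceedings of the Herbrand Symposium, Logic Colloquium '81}, pages 105--135. North-Holland, 1982.

\bibitem{GO} L.~Grotenhuis and D.~Otten. A direct translation from abstract cyclic proofs to inductive proofs. arXiv:2602.12054, 2026.

\bibitem{HK} E.~Hazard and D.~Kuperberg. Explorable automata. In \emph{CSL}, 2023.

\bibitem{KPP} D.~Kuperberg, L.~Pinault, and D.~Pous. Cyclic proofs, system T, and the power of contraction. \emph{Proceedings of the ACM on Programming Languages}, 5(POPL), 2021.

\bibitem{LJB} C.~S. Lee, N.~D. Jones, and A.~M. Ben-Amram. The size-change principle for program termination. In \emph{POPL}, pages 81--92, 2001.

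\bibitem{LW} G.~E. Leigh and D.~Wehr. Unravelling cyclic first-order arithmetic. arXiv:2507.20865, 2025.

\bibitem{Simpson} A.~Simpson. Cyclic arithmetic is equivalent to Peano arithmetic. In \emph{FoSSaCS}, 2017.

\bibitem{SD} C.~Sprenger and M.~Dam. On the structure of inductive reasoning: circular and tree-shaped proofs in the $\mu$-calculus. In \emph{FoSSaCS}, 2003.

\bibitem{Tilson} B.~Tilson. Categories as algebra: an essential ingredient in the theory of monoids. \emph{Journal of Pure and Applied Algebra}, 48:83--198, 1987.

\bibitem{VL} R.~Voicu and M.~Li. Cyclic and inductive calculi are equivalent. arXiv:1103.4694, 2011.

\end{thebibliography}

\end{document}
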